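# Learning Lower Linear Envelope Potentials in Multi-label Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lower linear envelope potentials express label consistency over large sets of variables. With two labels they can be minimized by graph cuts and learned exactly. With more labels inference is NP-hard, and efficient learning was left open. We give two polynomial-time learners whose error is bounded in terms of the max-margin loss under *exact* inference. The price is a term supported on the ground-truth boundaries, which we show cannot be removed. The first learner uses only α-expansion. It rests on a new inference result: α-expansion, run on a reshaped envelope, attains the best possible approximation factor for every envelope up to a universal constant, assuming the Unique Games Conjecture. The second learner is a convex program for the Hamming loss. Its constants do not grow with the number of labels, the clique sizes or the number of linear pieces, even for models in which inference has no constant-factor approximation. It also optimizes the breakpoints of the envelope exactly.

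**Index Terms**—higher-order MRFs, lower linear envelope potentials, max-margin learning, approximate inference, α-expansion

## 1 Introduction

Max-margin learning [29] fits a Markov random field (MRF) by repeatedly comparing the ground truth with its strongest competitor. Finding that competitor is an energy minimization problem, and the guarantees of the method assume that it is solved exactly.

Gould [13] showed that this can be done for binary MRFs with weighted lower linear envelope potentials, which are concave functions of the weighted fraction of a clique taking a label. Semantic segmentation, however, needs many labels. Park and Gould [27] used move-making algorithms to generate constraints in that setting. Since these algorithms are approximate, Gould [13, Section 6] left efficient multi-label learning as an open question. He also observed that learning the breakpoints of the envelope leads to a non-convex problem, even with two labels.

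In this paper we address both questions. Fix any reference model. Let $H$ be its hinge loss under exact inference, and let $P$ be the energy that its clique potentials assign to the ground truth. Only cliques that straddle a true boundary contribute to $P$. Our results are as follows.

- **Inference.** For an envelope with $K$ equally spaced pieces, α-expansion is a $K$-approximation. On a reshaped envelope it is an $O(\kappa)$-approximation, where $\kappa$ is an explicit index of the shape. For symmetric envelopes $\kappa=O(\log K)$. Under the Unique Games Conjecture (UGC) [19], the factor $K$ is optimal in the worst case, and $\kappa$ is optimal up to a constant for each individual envelope.
- **Learning with α-expansion.** A modified perceptron attains loss $H+(\rho-1)P$, where $\rho$ is the smaller of these two factors. This holds for all loss functions at once.
- **Learning for the Hamming loss.** A convex program attains error $1.59(H+kP)$. Here $k=2$ for symmetric envelopes, and in general $k$ is the largest number of true labels within one clique. The program optimizes over all envelopes, with arbitrary breakpoints.

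Two ideas drive these results. First, a local minimum satisfies an inequality that is linear in the model parameters. A learner can use this inequality in place of global optimality, and then competes with the reshaped envelope without being told its form. Second, a bound on the Hamming error does not require rounding a relaxed solution completely. It is enough to round a constant fraction of the variables and leave the rest at their true labels.

## 2 Related Work

Lower linear envelope potentials were introduced by Kohli and Kumar [21] and include the robust $P^n$ model [22]. For the Potts model, α-expansion is a 2-approximation [4]. Its known bounds for higher-order models grow with the clique size or the number of labels [9, 14]. Chekuri and Ene [5] analyzed the rounding scheme of Kleinberg and Tardos [20] for symmetric submodular costs and obtained a factor logarithmic in the number of variables. For $K$ equally spaced pieces, a factor $2K$ follows by replacing each clique with a fully connected Potts model. We obtain the exact worst-case factor and the dependence on the shape. Searching on a modified objective is known as non-oblivious local search [18], and our reshaping is closest to the harmonic potential of Gupta et al. [16] for set cover.

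Kulesza and Pereira [23] showed that learning can fail even when inference has an approximation guarantee. Finley and Joachims [11] gave bounds for approximate constraint generation that degrade with the total score, unary terms included. Training with a relaxation [23, 28] bounds the error of the relaxed predictor, but does not by itself compare it with exact inference. Other work restricts the parameters to keep inference tractable [12, 25] or studies inference on stable instances [2, 24]. In contrast, we compete with intractable models and make no stability assumption.

We borrow several tools. Our update rule is related to those that learn from search errors [7, 17], and its regret analysis is that of Zinkevich [30]. Our partial rounding is the Kleinberg–Tardos process stopped early; rounding near an integral solution also appears in [2]. Representing a concave function by one supporting line per observation goes back to Afriat [1]. Our hardness results build on [10, 26].

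## 3 Multi-label Lower Linear Envelope MRFs

We first define the model and decompose its envelope into elementary pieces. We then analyze α-expansion one piece at a time.

### 3.1 Higher-order MRFs

Let $\boldsymbol y\in\{1,\dots,L\}^n$ and $A_l(\boldsymbol y)=\{i:y_i=l\}$. Each clique $c$ has a multiplier $\omega_c\ge0$ and weights $w_i^c\ge0$ that sum to one. Write $W_c(S)=\sum_{i\in S\cap c}w_i^c$, and call $W_c(A_l(\boldsymbol y))$ the *share* of label $l$ in $c$. The energy is

$$E(\boldsymbol y)=U(\boldsymbol y)+P_g(\boldsymbol y),\qquad P_g(\boldsymbol y)=\sum_c\omega_c\sum_{l=1}^L g\big(W_c(A_l(\boldsymbol y))\big),\tag{1}$$

where $U$ is a sum of unary terms and $g(x)=\min_k\{a_kx+b_k\}$. Shares sum to one, so subtracting an affine function from $g$ changes $E$ by a constant. We normalize accordingly.

**Definition 3.1 (Envelope).** *An* envelope *is a concave piecewise linear function $g$ on $[0,1]$ with $g(0)=g(1)=0$. It is* symmetric *if $g(x)=g(1-x)$. It is a* $K$-grid *envelope, for $K\ge2$, if its breakpoints are multiples of $1/K$.*

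Envelopes are non-negative and subadditive. The $K$-grid envelopes are those learned in [13]. Our inequalities are proved clique by clique, so they also apply to models in which different families of cliques have different envelopes. All numerical inputs are rational.

**Definition 3.2 (Index).** *For an envelope $g\neq0$, let*

$$I_g(x)=\int_0^x\frac{g(u)}u\,du,\qquad \kappa(g)=\sup_{0<x\le1/2}\frac{g(1-x)+I_g(x)}{g(x)}.\tag{2}$$

*Set $\kappa(0)=1$.*

A symmetric $K$-grid envelope is linear on $[0,1/K]$ and non-decreasing on $[0,1/2]$. Hence its index is at most $2+\ln(K/2)$.

For $0<\sigma<1$ define the *tent*

$$\lambda_\sigma(x)=\min(x,\sigma)-\sigma x=\sigma(1-x)-(\sigma-x)_+ .\tag{3}$$

Every envelope is a finite sum $g=\sum_\sigma\mu_\sigma\lambda_\sigma$, where $\mu_\sigma\ge0$ is the drop in slope at $\sigma$. We have $\lambda_\sigma(1-x)=\lambda_{1-\sigma}(x)$, and

$$\lambda_\sigma(x)\ge\tfrac12\min(x,\sigma)\qquad\text{for }x,\sigma\le\tfrac12.\tag{4}$$

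Write $P_\sigma$ for $P_{\lambda_\sigma}$. For a vector of shares $\boldsymbol o$, write $\Lambda_\sigma(\boldsymbol o)=\sum_l\lambda_\sigma(o_l)$. Note that $0\le\Lambda_\sigma(\boldsymbol o)\le1-\sigma$.

**Observation 3.1.** Let $o_1$ be the largest share and let $\sigma\le1/2$. Then

$$\min(\sigma,1-o_1)=\Lambda_{1-\sigma}(\boldsymbol o)\le\Lambda_\sigma(\boldsymbol o)\le\sum_{l\ge2}\min(o_l,\sigma).$$

*Proof:* The equality holds because only $o_1$ can exceed $1-\sigma$. The last inequality holds because $\min(o_1,\sigma)\le\sigma$. If $o_1\ge\sigma$ it is an equality, which gives the middle inequality. Otherwise $\Lambda_\sigma(\boldsymbol o)=1-\sigma\ge\sigma$. □

Thus $g=\lambda_{1-Q}$ gives the robust $P^n$ model with truncation $Q\le1/2$. A tent with a very small breakpoint counts the labels used in a clique. A clique of two equally weighted variables gives a Potts term.

### 3.2 Approximate Inference

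The *expansion* $\boldsymbol y[S\to l]$ assigns label $l$ to the variables in $S$ and leaves the others unchanged. For fixed $\boldsymbol y$ and $l$, each clique term of Equation 1 is a concave function of a non-negative weighted sum of the indicators $[\![i\in S]\!]$. The best $S$ is therefore found by one graph cut [13, Theorem 3.8].

Call $\boldsymbol y$ *$\epsilon$-stable* if no expansion lowers its energy by more than $\epsilon/L$. For a function $F$ on labelings, define its *drift* from $\boldsymbol y$ towards $\boldsymbol y'$ by

$$DF(\boldsymbol y,\boldsymbol y')=\sum_{l=1}^L\Big(F\big(\boldsymbol y[A_l(\boldsymbol y')\to l]\big)-F(\boldsymbol y)\Big).\tag{5}$$

The drift is linear in $F$, and $DU(\boldsymbol y,\boldsymbol y')=U(\boldsymbol y')-U(\boldsymbol y)$. If $\boldsymbol y$ is $\epsilon$-stable for $E$, then $DE(\boldsymbol y,\boldsymbol y')\ge-\epsilon$ for every $\boldsymbol y'$.

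**Lemma 3.2.** Consider one clique with $\omega_c=1$, and let $\boldsymbol h,\boldsymbol o$ be its shares under $\boldsymbol y,\boldsymbol y'$. Put $Z=\Lambda_{1-\sigma}(\boldsymbol o)$ and $r=|\{a:h_a>\sigma\}|$. Then

$$DP_\sigma(\boldsymbol y,\boldsymbol y')\le\Lambda_\sigma(\boldsymbol o)+rZ-\Lambda_\sigma(\boldsymbol h),\tag{6}$$

$$DP_\sigma(\boldsymbol y,\boldsymbol y')\le\Lambda_\sigma(\boldsymbol o)+2Z-\sum_{a:\,h_a\notin(\sigma,1/2]}\lambda_\sigma(h_a).\tag{7}$$

*Proof:* Let $m_{ab}=W_c(A_a(\boldsymbol y)\cap A_b(\boldsymbol y'))$. The expansion of label $b$ changes its own share to $(h_b-m_{bb})+o_b$ and every other share to $h_a-m_{ab}$. Applying subadditivity to the former and summing over $b$ gives

$$DP_\sigma\le\Lambda_\sigma(\boldsymbol o)-\sum_a\Gamma_a,\qquad\Gamma_a=\sum_b\big(\lambda_\sigma(h_a)-\lambda_\sigma(h_a-m_{ab})\big).$$

If $h_a\le\sigma$, the tent is linear on $[0,h_a]$, so $\Gamma_a=\lambda_\sigma(h_a)$.

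Suppose $h_a>\sigma$. Equation 3 gives

$$Z=\sum_b\lambda_\sigma(1-o_b)=\sigma-\sum_b(\sigma-1+o_b)_+.$$

Since $h_a-m_{ab}\le1-o_b$,

$$\Gamma_a=-\sigma h_a+\sum_b(\sigma-h_a+m_{ab})_+\ge\sigma(1-h_a)-Z=\lambda_\sigma(h_a)-Z.\tag{8}$$

This proves Equation 6. As $Z\le\sigma$, Equation 8 also gives $\Gamma_a\ge-h_aZ$. Use this weaker bound for the labels with $\sigma<h_a\le1/2$, at a total cost of at most $Z$. At most one label has $h_a>1/2$, and it costs at most another $Z$. This proves Equation 7. □

Equation 7 fails to charge only those labels whose share lies in $(\sigma,1/2]$. The tent is too flat there to reward shrinking them. We repair this by adding tents at all larger scales.

**Definition 3.3 (Reshaped envelope).** *Let $\widetilde\lambda_\sigma=\lambda_\sigma$ for $\sigma\ge1/2$. For $\sigma<1/2$ let*

$$\widetilde\lambda_\sigma=\lambda_\sigma+\sum_{j\ge1}2^{1-j}\lambda_{\sigma_j},\qquad\sigma_j=\min(2^j\sigma,1/2).$$

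*For $g=\sum_\sigma\mu_\sigma\lambda_\sigma$, put $\widetilde g=\sum_\sigma\mu_\sigma\widetilde\lambda_\sigma$.*

Only finitely many $\sigma_j$ are distinct, so $\widetilde g$ is an envelope. Reshaping at most triples the sum of the coefficients. For even $K$ it maps $K$-grid envelopes to $K$-grid envelopes.

**Proposition 3.3.** For all $\boldsymbol y,\boldsymbol y'$:

1. If $g$ is a $K$-grid envelope, then $DP_g(\boldsymbol y,\boldsymbol y')\le KP_g(\boldsymbol y')-P_g(\boldsymbol y)$.
2. For every envelope, $DP_{\widetilde g}(\boldsymbol y,\boldsymbol y')\le24\kappa(g)P_g(\boldsymbol y')-P_g(\boldsymbol y)$. Moreover, $P_{\widetilde g}\le24\kappa(g)P_g$.

*Proof:* It suffices to treat one clique with $\omega_c=1$. Let $o_1$ be its largest share under $\boldsymbol y'$, so that $o_l\le1/2$ for $l\ge2$.

For the first claim, apply Equation 6 to each tent. If $\sigma<1/2$, then $r\le K-1$, and $Z\le\Lambda_\sigma(\boldsymbol o)$ by Observation 3.1. If $\sigma=1-Q\ge1/2$, then $r\le1$ and

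$$Z\le\min(1-Q,1-o_1)\le\frac{1-Q}{Q}\Lambda_\sigma(\boldsymbol o).\tag{9}$$

In both cases $\Lambda_\sigma(\boldsymbol o)+rZ\le K\Lambda_\sigma(\boldsymbol o)$.

For the second claim we show that, for every tent,

$$DP_{\widetilde\lambda_\sigma}\le24\sum_{l\ge2}\big(\lambda_\sigma(1-o_l)+I_{\lambda_\sigma}(o_l)\big)-\Lambda_\sigma(\boldsymbol h).\tag{10}$$

If $\sigma\ge1/2$, this follows from Equation 6, because Observation 3.1 and Equation 4 give

$$\Lambda_\sigma(\boldsymbol o)+Z\le2\sum_{l\ge2}\min(o_l,1-\sigma)\le4\sum_{l\ge2}\lambda_\sigma(1-o_l).$$

If $\sigma<1/2$, apply Equation 7 to each tent in $\widetilde\lambda_\sigma$. Consider first the terms that are subtracted. A label with $h_a\notin(\sigma,1/2]$ is charged $\lambda_\sigma(h_a)$ by the first tent. For any other label choose $j\ge1$ with $2^{j-1}\sigma<h_a\le2^j\sigma$. Then $h_a\le\sigma_i$ for all $i\ge j$, so the label is charged at least

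$$\sum_{i\ge j}2^{1-i}(1-\sigma_i)h_a\ge2^{1-j}h_a>\sigma\ge\lambda_\sigma(h_a).$$

By Observation 3.1, the terms that are added total at most

$$3\sum_{l\ge2}\Big(\min(o_l,\sigma)+2\sum_{j\ge1}\min(2^{-j}o_l,\sigma)\Big).$$

Let $J(x)=\int_0^x\min(u,\sigma)\,du/u$. Then $\min(x,\sigma)\le J(x)$ and $\ln2\cdot\min(x,\sigma)\le J(2x)-J(x)$. The $l$-th bracket is therefore at most $(1+2/\ln2)J(o_l)\le4J(o_l)$. Equation 4 gives $J(o_l)\le2I_{\lambda_\sigma}(o_l)$, which proves Equation 10.

Multiply Equation 10 by $\mu_\sigma$, sum over $\sigma$, and apply Equation 2. This gives the drift bound. The added terms that we bounded include $P_{\widetilde g}(\boldsymbol y')$, which gives the last assertion. □

**Theorem 3.4.** Let $E=U+P_g$. Let $(E',\rho)$ be $(U+P_{\widetilde g},\,24\kappa(g))$ or, for a $K$-grid envelope, $(E,K)$. Every $\boldsymbol y$ that is $\epsilon$-stable for $E'$ satisfies

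$$E(\boldsymbol y)\le U(\boldsymbol y')+\rho P_g(\boldsymbol y')+\epsilon\qquad\text{for all }\boldsymbol y'.$$

If $U\ge0$ and $0<\delta\le1$, then α-expansion finds a $(1+\delta)\rho$-approximate minimizer of $E$ in time polynomial in the input size, $\rho$ and $1/\delta$.

*Proof:* Combine $DE'(\boldsymbol y,\boldsymbol y')\ge-\epsilon$ with Proposition 3.3. For the running time, accept a move only if it lowers $E'$ by more than a fraction $\delta/(2\rho L)$. Positive values of $E'$ have polynomial bit length, so the number of moves is polynomial. Since $E'\le\rho E$, the final labeling is $\epsilon$-stable with $\epsilon=\delta E(\boldsymbol y)/2$. Rearranging gives the claim. □

For the robust $P^n$ model, Equation 9 gives the factor $\rho=1/Q$ without reshaping.

### 3.3 Why Reshaping Is Needed

Let $K=2r$ with $r\ge3$. Take one clique of $K$ equally weighted variables, arranged in $r$ rows and two columns. There is one label for each row and one for each column, and unary penalties restrict every variable to its own two labels. Use the symmetric envelope $g(x)=\min(x,1/K,1-x)$, so that each label in use costs $1/K$.

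The labeling by rows is $0$-stable, because expanding one column label leaves every row label in use. Its energy is $K/4$ times that of the labeling by columns. Plain α-expansion can thus lose a factor $\Omega(K)$ where reshaping guarantees $O(\log K)$.

## 4 Learning the Lower Linear Envelope

We now turn to learning. We state the benchmark, give a learner based on α-expansion, and then give a convex alternative for the Hamming loss.

### 4.1 Max-margin Learning

A training example consists of an instance and its ground truth $\boldsymbol y_t$. The instance supplies the cliques, their weights and multipliers, and features $\phi(\boldsymbol y)\in\mathbb R^d$ that are sums of per-variable terms. The unary energy is $U=\boldsymbol\theta^T\phi$. We suppress the dependence on the instance and assume throughout that

$$\|\phi(\boldsymbol y)-\phi(\boldsymbol y')\|\le R_0,\qquad\sum_c\omega_c\le\Omega.$$

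For a loss $\Delta$ and any energy $E=\boldsymbol\theta^T\phi+P$, the hinge loss is

$$H_t(\boldsymbol\theta,P)=\max_{\boldsymbol y}\big\{\Delta(\boldsymbol y,\boldsymbol y_t)+E(\boldsymbol y_t)-E(\boldsymbol y)\big\}.\tag{11}$$

This is the slack of example $t$ in the max-margin program. It bounds the loss of exact inference and is NP-hard to evaluate. Our algorithms never evaluate it.

### 4.2 Learning with α-Expansion

The usual update compares a prediction $\hat{\boldsymbol y}$ with $\boldsymbol y_t$. Its analysis needs $E(\hat{\boldsymbol y})\le E(\boldsymbol y_t)$, which a local minimum may violate. We instead compare $\hat{\boldsymbol y}$ with its $L$ expansions towards $\boldsymbol y_t$.

Fix an even $K$ and let $\Phi=(\phi,P_{1/K},\dots,P_{(K-1)/K})$. A $K$-grid model has energy $\boldsymbol v^T\Phi$, where $\boldsymbol v=(\boldsymbol\theta,\boldsymbol\mu)$ and $\boldsymbol\mu\ge\boldsymbol0$.

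> **Algorithm 1** Learning with α-expansion.
> 1. **input** step size $\eta>0$ and tolerance $\epsilon>0$
> 2. **initialize** $\boldsymbol v_1=\boldsymbol0$
> 3. **for** $t=1,\dots,T$ **do**
> 4. &emsp;predict any labeling $\hat{\boldsymbol y}_t$ that is $\epsilon$-stable for $\boldsymbol v_t^T\Phi$
> 5. &emsp;observe $\boldsymbol y_t$ and set $\boldsymbol d_t=D\Phi(\hat{\boldsymbol y}_t,\boldsymbol y_t)$
> 6. &emsp;set $\boldsymbol v_{t+1}=\boldsymbol v_t-\eta\boldsymbol d_t$, replacing negative entries of $\boldsymbol\mu$ by zero
> 7. **end for**

**Theorem 4.1.** Let $B>0$, $R=R_0+\Omega\sqrt K$ and $\eta=B/(R\sqrt T)$. Take any sequence of examples, any loss $\Delta$ (possibly depending on the instance), and any $K$-grid model with $\|\boldsymbol\theta\|+3\|\boldsymbol\mu\|_1\le B$. Let $g$ be its envelope and $\rho=\min\{K,24\kappa(g)\}$. Then

$$\frac1T\sum_t\Delta(\hat{\boldsymbol y}_t,\boldsymbol y_t)\le\frac1T\sum_t\Big(H_t(\boldsymbol\theta,P_g)+(\rho-1)P_g(\boldsymbol y_t)\Big)+\frac{BR}{\sqrt T}+\epsilon.\tag{12}$$

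Each round needs $O(L+L^2BR\sqrt T/\epsilon)$ graph cuts.

*Proof:* The two slopes of a tent differ by one. Moving weight $m$ between labels therefore changes $\Lambda_\sigma$ by at most $m$. The expansions in Equation 5 together move weight at most one in each clique. Hence $|DP_\sigma|\le\Omega$ and $\|\boldsymbol d_t\|\le R$.

Line 6 projects onto a convex set. For every $\boldsymbol v$ in that set,

$$\|\boldsymbol v_{t+1}-\boldsymbol v\|^2\le\|\boldsymbol v_t-\boldsymbol v\|^2-2\eta(\boldsymbol v_t-\boldsymbol v)^T\boldsymbol d_t+\eta^2R^2.$$

Stability gives $\boldsymbol v_t^T\boldsymbol d_t\ge-\epsilon$. Summing over $t$, for $\|\boldsymbol v\|\le B$ we obtain

$$-\frac1T\sum_t\boldsymbol v^T\boldsymbol d_t\le\frac{BR}{\sqrt T}+\epsilon.\tag{13}$$

Let $\boldsymbol v$ represent $(\boldsymbol\theta,g)$ if $\rho=K$, and $(\boldsymbol\theta,\widetilde g)$ otherwise. Then $\|\boldsymbol v\|\le B$. By Proposition 3.3 and Equation 11,

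$$\boldsymbol v^T\boldsymbol d_t\le E(\boldsymbol y_t)-E(\hat{\boldsymbol y}_t)+(\rho-1)P_g(\boldsymbol y_t)\le H_t-\Delta(\hat{\boldsymbol y}_t,\boldsymbol y_t)+(\rho-1)P_g(\boldsymbol y_t).$$

Substituting in Equation 13 proves Equation 12.

Finally, $\|\boldsymbol v_t\|\le B\sqrt T$, so the energy in round $t$ has range at most $BR\sqrt T$. Each accepted move lowers it by more than $\epsilon/L$ and is found with at most $L$ cuts. □

For independent examples from a common distribution, $\boldsymbol v_t$ is independent of example $t$. Taking expectations in Equation 12 then bounds the expected test loss of α-expansion with a uniformly random iterate.

### 4.3 A Convex Formulation for the Hamming Loss

In this subsection $\Delta$ is the fraction of mislabeled variables. A *fractional labeling* $\boldsymbol x$ assigns a distribution $(x_{il})_l$ to each variable. We extend $U$ and $\Delta(\cdot,\boldsymbol y_t)$ linearly. Given one envelope per label, $\boldsymbol G=(G_1,\dots,G_L)$, define

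$$F_l(S)=\sum_c\omega_cG_l(W_c(S)),\qquad P_{\boldsymbol G}(\boldsymbol x)=\sum_l\int_0^1F_l(\{i:x_{il}>u\})\,du.$$

This is the Lovász relaxation used in [5]. On an ordinary labeling it equals $\sum_lF_l(A_l(\boldsymbol y))$. It can be minimized by linear programming, since each tent contributes a linear term and a term

$$\int_0^1\min\big(W_c(\{i:x_{il}>u\}),\sigma\big)\,du=\min_{0\le z\le1}\Big\{\sigma z+\sum_{i\in c}w_i^c(x_{il}-z)_+\Big\}.$$

Our predictor minimizes $U+P_{\boldsymbol G}$ over fractional labelings and draws each label from the resulting distribution. Its expected Hamming error is at most the *relaxed hinge loss*

$$\overline H_t(\boldsymbol\theta,\boldsymbol G)=\max_{\boldsymbol x}\big\{\Delta(\boldsymbol x,\boldsymbol y_t)+U(\boldsymbol y_t)+P_{\boldsymbol G}(\boldsymbol y_t)-U(\boldsymbol x)-P_{\boldsymbol G}(\boldsymbol x)\big\}.\tag{14}$$

We compare this quantity with the exact hinge loss of a model that need not have the form of Equation 1.

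**Definition 4.1 (Domination).** *The envelopes $\boldsymbol G$* dominate *a function $P$ on labelings if $P(\boldsymbol y[S\to l])-P(\boldsymbol y)\le F_l(S)$ for all $\boldsymbol y$, $S$ and $l$.*

**Proposition 4.2.**

1. $P_g$ is dominated by $G_l(x)=g(x)+g(1-x)$. For this choice $P_{\boldsymbol G}(\boldsymbol y)\le kP_g(\boldsymbol y)$, where $k$ is the largest number of labels that $\boldsymbol y$ uses in one clique. For symmetric $g$ we may take $k=2$.
2. Let $P=\sum_c\omega_c\psi_c$, where each $\psi_c$ is a function of the labels in $c$, takes values in $[0,M]$, and vanishes on constant labelings. Suppose that relabeling a set $S$ changes $\psi_c$ by at most $M'W_c(S)$. Then $P$ is dominated by $G_l(x)=\min\{M'x,M,M'(1-x)\}$.

*Proof:* Fix a clique, with shares $\boldsymbol h$ under $\boldsymbol y$. Let $o=W_c(S)$, which we may assume positive, and let $m_a=W_c(S\cap A_a(\boldsymbol y))$.

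For the first claim, subadditivity bounds the increase by $g(o)+\sum_a\big(g(h_a-m_a)-g(h_a)\big)$. Since $h_a-m_a\le1-o$ and $h_a\le1$, the average slope of $g$ on $[h_a-m_a,h_a]$ is at least its average slope on $[1-o,1]$. The $a$-th term is thus at most $m_ag(1-o)/o$, and these bounds sum to $g(1-o)$. The comparison with $kP_g$ follows from $g(1-h_l)\le\sum_{a\ne l}g(h_a)$, summed over the labels in use. For symmetric $g$ we have $G_l=2g$.

For the second claim, the increase is at most $M'o$. It is also at most the new value of $\psi_c$. That value is at most $M$, and at most $M'(1-o)$ because relabeling the rest of the clique would make it constant. □

The second case includes every Lipschitz concave function of the vector of shares, once its values at the constant labelings are absorbed into unary terms. It therefore covers the general potentials of Kohli and Kumar [21] defined on weighted label counts.

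**Lemma 4.3.** Suppose $\boldsymbol G$ dominates $P$. For $\tau>0$ put $p=1-e^{-\tau}$. Then

$$\overline H_t\big(\boldsymbol\theta,(\tau/p)\boldsymbol G\big)\le\frac{H_t(\boldsymbol\theta,P)+\tau P_{\boldsymbol G}(\boldsymbol y_t)}p.$$

*Proof:* Fix $\boldsymbol x$. Give each label an independent Poisson clock of rate one. Starting from $\boldsymbol y_t$, whenever clock $l$ rings, draw $u$ uniformly from $[0,1]$ and assign label $l$ to $\{i:x_{il}>u\}$. Let $\boldsymbol y$ be the labeling at time $\tau$.

Variable $i$ is overwritten at rate $\sum_lx_{il}=1$. It is therefore overwritten with probability $p$, and in that event its final label has distribution $(x_{il})_l$. Consequently

$$\mathbb E\big[\Delta(\boldsymbol y,\boldsymbol y_t)+U(\boldsymbol y_t)-U(\boldsymbol y)\big]=p\big[\Delta(\boldsymbol x,\boldsymbol y_t)+U(\boldsymbol y_t)-U(\boldsymbol x)\big].$$

Each clock rings $\tau$ times in expectation, so domination gives $\mathbb E[P(\boldsymbol y)-P(\boldsymbol y_t)]\le\tau P_{\boldsymbol G}(\boldsymbol x)$. Using $\boldsymbol y$ as a competitor in Equation 11,

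$$H_t(\boldsymbol\theta,P)\ge p\big[\Delta(\boldsymbol x,\boldsymbol y_t)+U(\boldsymbol y_t)-U(\boldsymbol x)\big]-\tau P_{\boldsymbol G}(\boldsymbol x).$$

Add $\tau P_{\boldsymbol G}(\boldsymbol y_t)$, divide by $p$, and maximize over $\boldsymbol x$. □

Let $\mathcal M_B$ be the set of pairs $(\boldsymbol\theta,\boldsymbol G)$ with $\|\boldsymbol\theta\|_\infty\le B$ and all slopes in $[-B,B]$. Neither the number of pieces nor their breakpoints is restricted.

**Proposition 4.4.** An exact minimizer of $\sum_t\overline H_t$ over $\mathcal M_B$ can be computed in polynomial time.

*Proof:* Let $V$ consist of $0$, $1$ and all shares that occur in the ground-truth labelings. Given $G_l$, choose a supporting line at each $v\in V$, with slope in $[-B,B]$. The minimum of these lines is an envelope that agrees with $G_l$ on $V$ and is nowhere smaller. Replacing $G_l$ by it cannot increase Equation 14.

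It therefore suffices to optimize one line $(a_{lv},b_{lv})$ for each label and each $v\in V$, subject to

$$|a_{lv}|\le B,\qquad b_{l0}=a_{l1}+b_{l1}=0,\qquad a_{lv}v+b_{lv}\le a_{lv'}v+b_{lv'}\quad(v,v'\in V).$$

Conversely, any such lines define an admissible envelope. On this polytope $P_{\boldsymbol G}(\boldsymbol y_t)$ is linear in the parameters, because we know which line is lowest at each ground-truth share. For fixed $\boldsymbol x$, the term $-P_{\boldsymbol G}(\boldsymbol x)$ is a maximum of linear functions, obtained by choosing a line for each clique and level set.

For any parameters, the expression in Equation 14 is affine in $\boldsymbol x$ on each cell cut out of the fractional labelings by the hyperplanes $x_{il}=x_{jl}$. Its maximum is attained at a vertex of a cell, and these vertices have polynomial bit length. With one slack variable per example, training is thus a linear program whose constraints have polynomial bit length. A violated constraint is found by solving Equation 14 and selecting the lowest lines. The equivalence of separation and optimization for rational polyhedra [15] gives the result. □

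For $L=2$, the expression in Equation 14 is the average over $u$ of its values at the labelings with $A_1=\{i:x_{i1}>u\}$. Hence $\overline H_t=H_t$. Proposition 4.4 then finds a global optimum of the binary free-breakpoint problem raised in [13, Section 4.3], provided that we bound the slopes rather than the number of pieces. The linear part of the envelope is treated as a unary feature.

**Theorem 4.5.** Apply Proposition 4.4 to $T$ independent examples from any distribution. For $T$ polynomial in $d,L,B,R_0,\Omega,1/\epsilon$ and $\log(1/\delta)$, the following holds with probability at least $1-\delta$. The expected Hamming error on a new example $t$ is at most

$$\frac{\mathbb E\,H_t(\boldsymbol\theta,P)+\tau\,\mathbb E\,P_{\boldsymbol G}(\boldsymbol y_t)}{1-e^{-\tau}}+\epsilon,\tag{15}$$

simultaneously for all $\tau>0$, all models $(\boldsymbol\theta,P)$ and all $\boldsymbol G$ dominating $P$ such that $\big(\boldsymbol\theta,\tau\boldsymbol G/(1-e^{-\tau})\big)\in\mathcal M_B$.

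*Proof:* On $\mathcal M_B$ we have $0\le\overline H_t\le1+B\sqrt dR_0+B\Omega$. Changing $\boldsymbol\theta$ and every $G_l$ by at most $\zeta$ in the supremum norm changes $\overline H_t$ by at most $(\sqrt dR_0+2L\Omega)\zeta$. Since the envelopes are $B$-Lipschitz, $\mathcal M_B$ has a $\zeta$-net whose size has logarithm $O((d+L)(1+B/\zeta))$.

Hoeffding's inequality and a union bound show that polynomially many examples suffice for the empirical mean of $\overline H_t$ to be within $\epsilon/2$ of its expectation throughout $\mathcal M_B$. The empirical minimizer is then within $\epsilon$ of the best expected relaxed loss. Apply Lemma 4.3. □

Taking $\tau=1$ and using Proposition 4.2 gives the bound $1.59(H+kP)$ stated in the introduction. Alternatively, let $b=\mathbb E\,P_{\boldsymbol G}(\boldsymbol y_t)\in(0,1/2]$ and take $\tau=\ln(1/b)$. Because the error never exceeds one, it is at most

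$$\mathbb E\,H_t+O\big(b\log(1/b)\big)+\epsilon.$$

Inference itself has no comparable constant. Take one clique of $K$ equally weighted variables and the symmetric envelope of Section 3.3. The energy of a non-constant labeling is proportional to the number of labels used, so label restrictions encode set cover. That problem is NP-hard to approximate within $(1-\delta)\ln K$ for any fixed $\delta>0$ [8]. Theorem 4.5 applies to these models with $k=2$.

## 5 Hardness Results

We now show that the inference factors are optimal in the sense claimed and that the boundary term is necessary.

### 5.1 Inference

Call $\gamma>1$ a *hard factor* for a minimization problem if, given an instance and a number $v$, it is NP-hard to distinguish optimum at most $v$ from optimum at least $\gamma v$. We use two published results. Both assume UGC, and both concern problems in which each variable has a list of allowed labels. Lists can be enforced by unary penalties of size $\gamma v$.

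- **Hypergraph labeling [26].** For $k\ge3$, every $\gamma<k-1$ is a hard factor for minimizing the number of non-monochromatic edges in a $k$-uniform hypergraph with $k$ labels.
- **Integrality gaps [10].** Fix a finite label set and finitely many non-negative cost functions, including $[\![y_i\ne y_j]\!]$. If some weighted instance has optimum greater than $\gamma$ times its basic LP value, then $\gamma$ is a hard factor.

The basic LP chooses a distribution on each variable's list and, for each cost term, a joint distribution with those marginals. It minimizes the expected cost.

**Theorem 5.1.** Assume UGC. For every fixed envelope $g\ne0$, every $1<\gamma<\kappa(g)/5$ is a hard factor for minimizing Equation 1 with $U\ge0$. For the robust $P^n$ model, every $1<\gamma<1/Q$ is a hard factor. In particular, the factor $K$ in Theorem 3.4 is optimal over $K$-grid envelopes.

*Proof:* Fix $k\ge3$. By subadditivity and concavity, a non-constant labeling of $k$ equally weighted variables costs between $g(1/k)+g(1-1/k)$ and $kg(1/k)$. Hypergraph labeling therefore makes every factor below

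$$\alpha_k=\frac{k-1}k\Big(1+\frac{g(1-1/k)}{g(1/k)}\Big)$$

hard. For $g=\lambda_{1-Q}$ and $k\ge1/Q$, we have $\alpha_k=(1-1/k)/Q$. Letting $k$ grow proves the second claim, and taking $Q=1/K$ proves the third.

The Appendix constructs instances whose basic LP gap is, in the limit, at least

$$\beta_k=\frac{k-1}k\cdot\frac{I_g(1/(k-1))}{g(1/k)}.$$

Two-variable cliques provide a positive multiple of $[\![y_i\neq y_j]\!]$. Thus every factor below $\beta_k$ is also hard.

Given $0<x\le1/2$, choose $k\ge3$ with $1/k\le x\le1/(k-1)$. Concavity gives

$$g(x)\ge\frac{1-x}{1-1/k}\,g(1/k)\ge\tfrac34g(1/k),\qquad g(1-1/k)\ge\frac{g(1-x)}{kx}\ge\tfrac23g(1-x).$$

Hence $g(1-x)/g(x)\le3\alpha_k$ and $I_g(x)/g(x)\le2\beta_k$. It follows that $\kappa(g)\le5\sup_k\max(\alpha_k,\beta_k)$. □

### 5.2 Learning

Call a learner *efficient* if, for every distribution and every fixed additive tolerance, it outputs a predictor computed by a possibly randomized circuit. The size of the circuit must be polynomial in the instance size and the norm bounds. The predictor need not be an MRF.

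**Theorem 5.2.** Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

1. Under UGC, let $\gamma$ be a hard factor from Theorem 5.1 and let $1\le\rho<\gamma$. No efficient learner guarantees expected loss $\mathbb E[H_t+(\rho-1)P_g(\boldsymbol y_t)]$ for all losses.
2. There is a constant $c_0>0$ such that, for any constant $C$, no efficient learner guarantees expected Hamming error $\mathbb E[CH_t+c_0P_g(\boldsymbol y_t)]$. This holds even for Potts models with three labels.

*Proof:* Fix a reference model and an input length. By the minimax theorem, a guarantee for every distribution yields a distribution over polynomial-size circuits that meets the guarantee on each example individually. In both cases we use this to solve an NP-hard gap problem with constant advantage. Repeating independently and fixing the random choices then gives polynomial-size circuits for NP.

For the first claim, scale the hard instances so that $(\gamma-1)v=1$. Their cliques come from a fixed finite family of cost functions. We may therefore cap all multipliers at a constant without changing the gap, and all norm bounds are polynomial.

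On an instance with optimum at most $v$, let $\boldsymbol y_t$ be a minimizer and put $\Delta(\boldsymbol y,\boldsymbol y_t)=\min\{1,E(\boldsymbol y)-E(\boldsymbol y_t)\}$. Then $H_t=0$ and $P_g(\boldsymbol y_t)\le v$. For a small tolerance the expected loss is bounded away from one. With constant probability the prediction therefore has energy below $v+1=\gamma v$. This is impossible when the optimum is at least $\gamma v$.

For the second claim, we use the fact that unweighted three-terminal cut has a hard factor $\gamma>1$ [3, 6]. Let the terminals be $s_1,s_2,s_3$. Let $m$ be the size of a minimum cut separating $\{s_1,s_3\}$ from $s_2$. If $m>v$ the gap problem is already decided, so assume $m\le v$.

Put a unit Potts term on each edge. Force $s_1$ and $s_2$ to take labels 1 and 2. Allow $s_3$ to take label 3 at no cost, or label 1 at cost $(1+\gamma)v/2-m$. Attach $N$ new variables to $s_3$ by heavy Potts terms, and scale the energy by $2/((\gamma-1)v)$. After scaling, sufficiently large constants serve for all the heavy terms and penalties.

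Let $\boldsymbol y_t$ be a minimizer. Before scaling, the best energy with $s_3$ labeled 1 is $(1+\gamma)v/2$, and with $s_3$ labeled 3 it is the three-terminal optimum. The common label of the new variables thus decides the gap problem. Changing any of them raises the scaled energy by at least one. If the original graph has $n$ vertices, then

$$H_t\le n/N,\qquad P_g(\boldsymbol y_t)\le2/(\gamma-1).$$

Take $c_0=(\gamma-1)/20$ and let $N$ be a large multiple of $n$. For a small tolerance, the prediction at a random new variable is correct with probability at least $4/5$. □

## 6 Discussion

Multi-label lower linear envelope MRFs can be learned efficiently, with error controlled by the max-margin loss of exact inference and the clique energy of the ground truth. For general losses the coefficient of the latter is governed by the approximability of inference, which the index $\kappa$ determines up to a constant under UGC. For the Hamming loss and symmetric envelopes the coefficient is a universal constant. In this sense accurate prediction is easier than energy minimization.

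The guarantees are informative when the true boundaries carry little energy. Theorem 5.2 rules out dropping this term for arbitrary cliques, but leaves room for stronger results that use the geometry of images. We have not evaluated the learners experimentally.

Several quantitative questions remain. The constants $24$ and $1/5$ are far apart, and we do not know whether some reshaping makes α-expansion exactly optimal for each envelope. We also do not know whether the logarithm in the excess error $O(b\log(1/b))$ is necessary. Finally, we have taken the per-variable weights as given, and learning them jointly with the envelope is not covered by our results.

## Appendix

We construct the integrality gap used in Theorem 5.1. Fix $g\ne0$ and $k\ge3$, put $q=1-1/k$, and let $m\to\infty$.

**The instance.** There are $km$ labels. For each $m$-element set $S$ of labels there is one variable, whose list is $S$. Let $\pi$ be an arrangement of all the labels in an $m\times k$ array. Its clique consists of the equally weighted variables

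$$S_{\boldsymbol z}=\{\pi(j,z_j):1\le j\le m\},\qquad\boldsymbol z\in\{1,\dots,k\}^m.$$

The energy is the average clique cost over all $\pi$.

**The LP value.** Give each variable the uniform distribution on its list. In clique $\pi$, choose a uniform row $j$ and assign label $\pi(j,z_j)$ to $S_{\boldsymbol z}$. This has the required marginals and uses $k$ labels with equal shares. The LP value is therefore at most $kg(1/k)$.

**Integral labelings.** Fix any labeling that respects the lists. All estimates below are uniform over this choice. Call a label *heavy* if at least a fraction $m^{-1/4}$ of all variables take it, and *light* otherwise. There are at most $m^{1/4}$ heavy labels. For a random $\pi$ they lie in distinct rows with probability $1-O(m^{-1/2})$.

Let $h_l$ be the share of $l$ in clique $\pi$. We claim that

$$\mathbb E_\pi\sum_{l\text{ light}}h_l^2\to0.\tag{16}$$

The left side is the probability that two variables drawn independently from a random clique receive the same light label. For two variables drawn independently from the whole instance, that probability is at most $m^{-1/4}$.

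Both distributions on pairs are invariant under permutations of the labels. They therefore agree conditionally on the size $s$ of the intersection of the two lists. In the first case $s$ is binomial and in the second it is hypergeometric, with probabilities

$$p_1(s)=\binom ms\frac{(k-1)^{m-s}}{k^m},\qquad p_2(s)=\binom ms\binom{(k-1)m}{m-s}\Big/\binom{km}m.$$

Both have mean $m/k$ and variance at most $m/4$. For fixed $C\ge1$, each thus gives the window $|s-m/k|\le C\sqrt m$ probability at least $1-1/(4C^2)$. Within the window,

$$\frac{p_1(s+1)/p_2(s+1)}{p_1(s)/p_2(s)}=\frac{(k-2)m+s+1}{(k-1)(m-s)}=1+O(C/\sqrt m).$$

So $p_1/p_2$ varies by a factor $e^{O(C^2)}$ across the window. It is at most 2 somewhere in the window, since the window has $p_2$-probability above $1/2$. The left side of Equation 16 is consequently at most $e^{O(C^2)}m^{-1/4}+1/(4C^2)$. Letting first $m$ and then $C$ grow proves the claim.

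By Markov's inequality there is $\zeta=o(1)$ such that, for all but an $o(1)$ fraction of cliques, the heavy labels lie in distinct rows and every light label has share at most $\zeta$. In such a clique the events $l\in S_{\boldsymbol z}$, for heavy $l$ and uniform $\boldsymbol z$, are independent and have probability $1/k$. Any $j$ labels therefore have total share at most $1-q^j+j\zeta$.

Fix a breakpoint $\sigma$, and let $j\le1/\sigma$ be the number of shares above $\sigma$. Then

$$\sum_l\min(h_l,\sigma)\ge j\sigma+q^j-j\zeta\ge\sum_{i\ge0}\min(q^i/k,\sigma)-\zeta/\sigma,$$

where we used $\sum_{i\ge j}q^i/k=q^j$. Subtract $\sigma$ and sum over the finitely many tents of $g$, with their coefficients. The remaining cliques have non-negative cost, so every labeling has energy at least $\sum_{i\ge0}g(q^i/k)-o(1)$.

**The gap.** The function $g(u)/u$ is non-increasing. Its integral over $[q^i/k,\,q^{i-1}/k]$ is thus at most $g(q^i/k)/(k-1)$. For $i\ge0$ these intervals cover $(0,1/(k-1)]$, so

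$$\sum_{i\ge0}g(q^i/k)\ge(k-1)\,I_g\big(1/(k-1)\big).$$

Dividing by $kg(1/k)$ shows that the gap is at least $\beta_k-o(1)$. □
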